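\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calS}{\mathcal{S}}

\title{A Simple Way to Improve the Leading Constant\\ of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$t$ decomposition of the $n\times n$ matrix multiplication tensor, applied recursively, multiplies $n^k\times n^k$ matrices in $O(n^2\cdot t^k)$ operations. Alman and Yu lowered the leading constant from $O(n^2)$ to $2^{O((\log n)^{2/3+\varepsilon})}$ for $k\ge(\log n)^\varepsilon$, using a laser method analysis of the Coppersmith--Winograd tensor in which the gap $\log_n t-2$ is treated as a positive constant.

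We give a short proof of a stronger bound. Over any field, if $t\ge n^{2+\delta}$ for a fixed $\delta>0$ and $k$ exceeds a constant depending on $\delta$, then the leading constant is $O(\log^3 n)$. With no assumption on $t$, it is $O(\log^6 n)$ once $k\ge\log n$. The proof rests on one change of basis and one random family of sets.

For arbitrary input sizes $M>n$ we obtain a leading constant $n^{o(1)}$ over each fixed field. For these sizes we do not obtain the explicit rate stated in Alman and Yu's introduction, which their proof also addresses only for powers of $n$.
\end{abstract}

\section{Introduction}

Fast matrix multiplication began with Strassen's observation~\cite{Str69} that a bilinear identity for small matrices can be applied recursively to large ones. Let $\langle n,n,n\rangle$ be the tensor of $n\times n$ matrix multiplication, and let $T(M)$ be the number of arithmetic operations needed to multiply two $M\times M$ matrices. If $\langle n,n,n\rangle$ has rank at most $t$, the recursion gives $T(n^k)\le O(n^2)\cdot t^k$. Only $t^k$ of these operations multiply two quantities that depend on the input. The others form linear combinations, and they are responsible for the leading constant $O(n^2)$. Since good exponents $\log_n t$ come from very large $n$, this constant matters.

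Lupanov's method~\cite{Lup56} saves a logarithmic factor on linear maps over small fields, and changes of basis~\cite{KS20,BS19} lower the constant for particular identities. The first general bound of the form $n^{o(1)}$ is due to Alman and Yu~\cite{AY24}. They noticed that the linear combinations make up a very rectangular matrix product, and they designed an algorithm for that product. It combines the Coppersmith--Winograd tensor, hashing into progression-free sets, a two-phase recursion for direct sums, and interpolation from border rank over an extension field.

In this paper we keep their reduction and replace the rectangular algorithm by a direct construction that needs none of these tools. The new algorithm applies a Kronecker power of a small matrix, then a diagonal matrix, and then the inverse Kronecker power.

\section{Our Results}

Throughout, $n\ge2$, the tensor $\langle n,n,n\rangle$ has rank at most $t$ over a field $\F$, and logarithms are in base $2$. Hidden constants are absolute unless we say otherwise.

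\subsection{Powers of $n$}

\begin{theorem}\label{thm:main}
Let $\delta=\min\{1,\log_n t-2\}$. There is an absolute constant $C$ such that, over every field:
\begin{enumerate}
\item For every $k\ge1$, we have $T(n^k)\le O(\log^6 n)\cdot n^{O(1/k)}\cdot t^k$.
\item For every $k\ge C/\delta^2$, we have $T(n^k)\le O(\delta^{-9}\log^3 n)\cdot t^k$.
\end{enumerate}
\end{theorem}

The main result of Alman and Yu~\cite[Theorem 6.3]{AY24} is the bound
\begin{equation}\label{eq:AY}
T(n^k)\le n^{O(1/(\log n)^{1/3-\varepsilon})}\cdot t^k=2^{O((\log n)^{2/3+\varepsilon})}\cdot t^k
\qquad\text{for } k\ge\Omega((\log n)^\varepsilon).
\end{equation}

\begin{corollary}\label{cor:AY}
Fix $0<\varepsilon<1/3$. The bound \eqref{eq:AY} holds over every field in each of the following cases.
\begin{enumerate}
\item[(a)] $t\ge n^{2+\delta_0}$ for a fixed $\delta_0>0$. Here the leading constant is even $O(\log^3n)$, with hidden constant depending on $\delta_0$ and $\varepsilon$.
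\item[(b)] $t$ is arbitrary and $k\ge\min\{C/\delta^2,(\log n)^{1/3-\varepsilon}\}$.
\end{enumerate}
\end{corollary}

Case (a) is the setting of the proof in~\cite{AY24}. Its Lemma~6.5 holds the gap $\log_n t-2$ fixed while $k$ grows, and the comparison of multinomial coefficients there needs $(\log_n t-2)\log k$ to be large. Case (b) contains that whole range, and much more. Over any field whose exponent $\omega$ exceeds $2$, case (a) covers every $t$, because $t\ge n^\omega$. (A recent preprint~\cite{Ope26b} announces $\omega=9/4$. We do not use it.)

\subsection{Other Input Sizes}

The introduction of~\cite{AY24} states the leading constant of \eqref{eq:AY} for every input size $M>n$ (Theorem~2.1 there), although the proof concerns only $M=n^k$ with $k\ge\Omega((\log n)^\varepsilon)$. Padding does not close this gap, since it can cost a factor of nearly $t$. For general sizes we prove the following.

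\begin{theorem}\label{thm:all}
Let $\tau=\log_n t$ and $\mu=\max_{n<m\le n^3}T(m)/m^\tau$. Then $T(M)\le O(1+\mu)\cdot M^\tau$ for all $M>n$. Over each fixed field, $\mu\le n^{o(1)}$ uniformly in $t$.
\end{theorem}

We therefore fall short of the literal wording of~\cite[Theorem 2.1]{AY24} in two places. First, Theorem~\ref{thm:all} gives no explicit rate for the $o(1)$. Already at $M=n+1$, an explicit rate would bound the total cost of multiplying matrices in terms of the rank at essentially the same size, where there is no room to recurse. Second, we do not prove \eqref{eq:AY} when $k$ is below both thresholds in (b), which for unbounded $n$ over a fixed field can happen only if $\omega=2$. As far as we can tell, the argument of~\cite{AY24} covers neither situation.

\section{Technique Overview}

\subsection{Reduction to Rectangular Matrix Multiplication}

Each level of the recursion applies a fixed $t\times n^2$ or $n^2\times t$ matrix to a huge number of vectors. Done one vector at a time, this costs about $tn^2$ operations per vector. We want to pay little more than $t$. This reformulation is Alman and Yu's, and we reprove it in Lemma~\ref{lem:reduction}.

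\subsection{Many Copies of a Matrix in One Fast Transform}

Let $W$ be the matrix that we want to apply many times. We work with vectors indexed by long words over a small alphabet, which contains two disjoint sets of letters $A$ and $B$. The rows of $W$ are indexed by $A^p$ and its columns by $B^p$. For each set $S$ of $p$ positions, we build an operator $L_S$ that reads letters of $B$ on $S$, writes letters of $A$ there with coefficients from $W$, and leaves all other positions alone. Each way of filling the other positions gives a copy of $W$.

A single $L_S$ is wasteful, because few words have only letters of $B$ on $S$. However, all the $L_S$ are diagonal in one basis, so a sum of them costs no more to apply than one does. We sum over a random family of sets, with density chosen so that a typical word has a good chance of being read by exactly one of them.

\subsection{Relation to Earlier Techniques}

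Our change of basis (Lemma~\ref{lem:basis}) is a linear-algebraic form of Sch\"onhage's identity with $ab+1$ products~\cite{Sch81}. Completing a basis in this way follows the speedup argument of Coppersmith and Winograd~\cite{CW82}; see also~\cite{AL26}. Coppersmith~\cite{Cop82} restricted powers of an identity of Sch\"onhage to words with fixed letter counts and obtained polylogarithmic overhead. Related constructions appear in~\cite{AV26,Lee26}, and Lee~\cite{Lee26} likewise uses fixed counts to avoid interpolation. Those algorithms need one dimension to be a small power of each of the other two, whereas $n^2$ and $t$ are close.

The random family plays the role of asymmetric hashing in the laser method~\cite{CW90,DWZ23}. Independent sampling is enough here because all our products use the same matrix $W$, so they may share its entries. Sharing one mode of a tensor is also central to the proof of $\omega\le9/4$~\cite{Ope26a}. The resulting rectangular bounds~\cite{Uzn26} are stated for exponents, and so hide the factor $n^{o(1)}$ that we need to control. What we believe is new is the construction of Theorem~\ref{thm:batch} and the leading constants it yields.

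\section{Preliminaries}

We count the operations of an arithmetic circuit over $\F$, including multiplications by constants. We write $[P]=\{1,\dots,P\}$, and $X[u,v]$ for an entry of a matrix $X$.

A decomposition of $\langle n,n,n\rangle$ of rank at most $t$ consists of encoding matrices $X,Y\in\F^{t\times n^2}$ and a decoding matrix $Z\in\F^{n^2\times t}$. To multiply two $n^k\times n^k$ arrays of square blocks, one applies $X^{\otimes k}$ and $Y^{\otimes k}$ to the two vectors of blocks, multiplies the resulting $t^k$ pairs of blocks, and applies $Z^{\otimes k}$.

The only outside result in our proofs is the bound of Alder and Strassen~\cite{AS81}: over every field, $\langle n,n,n\rangle$ has rank at least $2n^2-1$. Thus
\begin{equation}\label{eq:lower}
t\ge\tfrac74n^2,\qquad\text{and so}\qquad \delta\ge\Omega(1/\log n).
\end{equation}
The exponent $\omega$ of $\F$ is the infimum of $\log_n t$ over all decompositions.

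\begin{lemma}[Yates' algorithm~\cite{Yat37}]\label{lem:yates}
For a $u\times v$ matrix $X$, one can apply $X^{\otimes k}$ to a vector in $k$ stages, where stage $h$ applies $X$ to $u^{h-1}v^{k-h}$ vectors. If $u=v=r$, this takes at most $2kr^{k+1}$ operations.
\end{lemma}
\begin{proof}
Stage $h$ applies $I_{u^{h-1}}\otimes X\otimes I_{v^{k-h}}$. Applying an $r\times r$ matrix to one vector takes at most $2r^2$ operations.
\end{proof}

\section{Better Leading Constant via Rectangular MM}

\subsection{From Square to Rectangular Products}

\begin{lemma}\label{lem:reduction}
Let $k,m\ge1$ and $1\le N\le m^2n^{2(k-1)}$. Suppose that every fixed $t\times n^2$ or $n^2\times t$ matrix can be applied to $N$ vectors in $\kappa tN$ operations. Then
\[
T(n^km)\le t^k\cdot\big(T(m)+14\kappa m^2\big).
\]
\end{lemma}
\begin{proof}
Use blocks of size $m\times m$. The block products cost $t^kT(m)$. By Lemma~\ref{lem:yates}, each of the three Kronecker powers consists of $k$ stages, which apply $X$, $Y$ or $Z$ to $m^2t^{k-1-h}n^{2h}$ vectors for $h=0,\dots,k-1$. Each of these numbers is at least $N$, so rounding it up to a multiple of $N$ at most doubles it. By \eqref{eq:lower}, all the stages together cost at most
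\[
3\cdot2\kappa t\cdot m^2t^{k-1}\sum_{h\ge0}(n^2/t)^h\le14\kappa m^2t^k.\qedhere
\]
\end{proof}

The next theorem supplies the hypothesis of the lemma. We prove it in Section~\ref{sec:batch}.

\begin{theorem}\label{thm:batch}
Let $2\le a\le b$ and $1\le p\le\ell$ be integers, and put
\[
r=ab+1,\qquad P=r\ell,\qquad \rho=\max\left\{1,\ \binom{a\ell+p}{p}\Big/\binom{b\ell}{p}\right\}.
\]
There is an integer $N$ with $1\le N\le r^P$ such that, over any field, every fixed $a^p\times b^p$ or $b^p\times a^p$ matrix can be applied to $N$ vectors in $O(rP^3)\cdot\rho\cdot b^pN$ operations.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose $a,b,\ell$ below and set $p=\lceil\log_a n^2\rceil$. Then $n^2\le a^p<an^2$ and $p=O(\log n)$. Cut an $n^2\times t$ matrix into $\lceil t/b^p\rceil$ blocks of at most $b^p$ columns, pad each block to size $a^p\times b^p$, and use Theorem~\ref{thm:batch} on each. Adding up the results takes at most $b^p$ operations per block and vector. A $t\times n^2$ matrix is cut by rows in the same way. Provided that $r^P\le n^{2(k-1)}$, Lemma~\ref{lem:reduction} with $m=1$ gives $T(n^k)\le(1+14\kappa)t^k$, where
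\[
\kappa=O(rP^3)\cdot\rho\cdot(1+b^p/t).
\]

\emph{Part 1.} If $k\le18$, use Lemma~\ref{lem:reduction} with $N=1$ and the trivial $\kappa=2n^2=n^{O(1/k)}$. Otherwise take $a=b=2$ and $\ell=Kp$, where $K=\min\{p,\lfloor(k-1)/18\rfloor\}$. Since $2^p<2n^2\le n^3$, we have
\[
r^P=5^{5Kp}\le2^{12Kp}\le n^{36K}\le n^{2(k-1)}.
\]
Also $P\le5p^2$ and $b^p\le2t$. Finally $p/K\le1+36p/k$, so
\[
\rho=\prod_{h=0}^{p-1}\Big(1+\frac{p}{2\ell-h}\Big)\le\Big(1+\frac p\ell\Big)^p\le e^{p/K}\le e\cdot n^{O(1/k)}.
\]
Hence $\kappa=O(\log^6n)\cdot n^{O(1/k)}$.

\emph{Part 2.} Take $a=\lceil3/\delta\rceil\ge3$, $b=a+1$ and $\ell=p$. Then $a\ell+p=b\ell$, so $\rho=1$. Since $\log_ab\le1+1/(a\ln a)\le1+\delta/2$, we have
\[
b^p\le(an^2)^{\log_ab}\le b\cdot n^{2+\delta}\le bt.
\]
By \eqref{eq:lower}, $a=O(\log n)$. As $r=a^2+a+1\le a^3$, this gives $r^P\le(a^p)^{3r}\le(an^2)^{3r}=n^{O(1/\delta^2)}$, which is at most $n^{2(k-1)}$ when $k\ge C/\delta^2$. Hence $\kappa=O(r^4p^3b)=O(\delta^{-9}\log^3n)$.
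\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:AY}]
In case (a), part 2 applies for all but finitely many $n$, and for those $n$ the constant in part 1 is bounded. In case (b), either part 2 applies and gives $O(\log^{12}n)$ by \eqref{eq:lower}, or $k\ge(\log n)^{1/3-\varepsilon}$ and part 1 gives \eqref{eq:AY}.
\end{proof}

\subsection{A Change of Basis}

Fix an alphabet $\Sigma$ of $r=ab+1$ letters, with disjoint subsets $A$ and $B$ of sizes $a$ and $b$. There are $(a-1)(b-1)\ge1$ further letters.

\begin{lemma}\label{lem:basis}
Over any field, there are matrices $E_{ij}\in\F^{\Sigma\times\Sigma}$ for $i\in A$, $j\in B$, and an invertible matrix $U$, such that every $UE_{ij}U^{-1}$ is diagonal and, for all $i'\in A$ and $j'\in B$,
\[
E_{ij}[i',j']=\begin{cases}1&\text{if }(i',j')=(i,j),\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Name the standard basis vectors of $\F^r$ as $e_0$ and $e_{ij}$, for $i\in A$ and $j\in B$. Define vectors and linear forms
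\[
v_j=e_0+\sum_{i\in A}e_{ij}\quad(j\in B),\qquad\qquad \varphi_i(y)=-y_0+\sum_{j\in B}y_{ij}\quad(i\in A).
\]
The $v_j$ are independent, the $\varphi_i$ are independent, and $\varphi_i(v_j)=-1+1=0$. So we can extend the $v_j$ to a basis $(v_\sigma)_{\sigma\in\Sigma\setminus A}$ of the common kernel of the $\varphi_i$, and then add vectors $(v_i)_{i\in A}$ dual to the $\varphi_i$. This gives a basis $(v_\sigma)_{\sigma\in\Sigma}$ of $\F^r$ in which the coordinate at $i\in A$ is $\varphi_i$.

Let $U$ have columns $v_\sigma$. Let $D_{ij}$ be the diagonal matrix that keeps coordinate $ij$ and zeroes the others, and put $E_{ij}=U^{-1}D_{ij}U$. Then $E_{ij}[i',j']=\varphi_{i'}(D_{ij}v_{j'})$. The vector $D_{ij}v_{j'}$ is $e_{ij}$ if $j'=j$ and zero otherwise, while $\varphi_{i'}(e_{ij})$ is $1$ if $i'=i$ and zero otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}\label{sec:batch}

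Let $W\in\F^{A^p\times B^p}$. We find $I_N\otimes W$ as a submatrix of a matrix $L$, indexed by words in $\Sigma^P$, such that $L$ and $L^\top$ are cheap to apply. To apply a submatrix, one sets the unused inputs to zero and ignores the unused outputs. So this handles both $W$ and $W^\top$.

\paragraph{The fast matrix.}
For $S=\{s_1<\dots<s_p\}\subseteq[P]$, define
\[
L_S=\sum_{i\in A^p}\sum_{j\in B^p}W[i,j]\cdot F_1\otimes\cdots\otimes F_P,
\]
where $F_{s_h}=E_{i_hj_h}$ for $h\in[p]$, and $F_s=I_r$ for $s\notin S$. Then $L_S[z,y]=0$ unless the words $z$ and $y$ agree outside $S$. If they agree there, and if $z|_S\in A^p$ and $y|_S\in B^p$, then Lemma~\ref{lem:basis} gives $L_S[z,y]=W[z|_S,y|_S]$.

Let $\calS$ be a family of $p$-subsets of $[P]$, to be chosen below, and put $L=\sum_{S\in\calS}L_S$. Conjugation by $U$ makes every $F_s$ diagonal, so
\[
L=(U^{-1})^{\otimes P}\cdot D\cdot U^{\otimes P}
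\]
for a diagonal matrix $D$. By Lemma~\ref{lem:yates}, each of $L$ and $L^\top$ can be applied in at most $5Pr^{P+1}$ operations, whatever $\calS$ is.

\paragraph{The copies of $W$.}
A \emph{template} $c$ is a word of length $P$ with $p$ blanks, whose other positions hold letters of $\Sigma$: exactly $a\ell$ from $A$ and exactly $b\ell-p$ from $B$. Let $S_c$ be its set of blank positions, and let $c[u]$ be the word obtained by writing $u\in\Sigma^p$ in the blanks. Let $A_c$ be the set of positions that are blank or hold a letter of $A$, and define $B_c$ likewise. Thus $|A_c|=a\ell+p$ and $|B_c|=b\ell$.

Call $c$ \emph{good} if $S_c\in\calS$ and no other member of $\calS$ is a subset of $A_c$ or of $B_c$. Let $N$ be the number of good templates. If $c$ is good and $j\in B^p$, then the word $c[j]$ determines $c$ and $j$, because $S_c$ is the only member of $\calS$ on which all its letters lie in $B$. In particular $N\le r^P$. In the same way, $c[i]$ determines $c$ and $i\in A^p$.

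We claim that for good $c,c'$ and all $i\in A^p$, $j\in B^p$,
\begin{equation}\label{eq:copies}
L\big[c'[i],c[j]\big]=\begin{cases}W[i,j]&\text{if }c=c',\\0&\text{otherwise.}\end{cases}
\end{equation}
Put $z=c'[i]$ and $y=c[j]$, and suppose that they agree outside some $S\in\calS$. The word $z$ has $p$ more letters from $A$ than $y$ has, and $p$ fewer from $B$. As $|S|=p$, this forces $z|_S\in A^p$ and $y|_S\in B^p$. Hence $S\subseteq A_{c'}$ and $S\subseteq B_c$, and goodness gives $S_{c'}=S=S_c$. Agreement outside $S$ now means $c=c'$. So no $L_S$ contributes if $c\ne c'$. If $c=c'$, only $L_{S_c}$ contributes, and it contributes $W[i,j]$. This proves \eqref{eq:copies}, so $I_N\otimes W$ is a submatrix of $L$.

\paragraph{Counting the copies.}
Let $\Omega$ be the number of words in $\Sigma^P$ with exactly $a\ell$ letters from $A$ and $b\ell$ letters from $B$. Choosing such a word together with $p$ of its positions that hold letters of $B$ is the same as choosing a template and an element of $B^p$. So there are $\Omega\binom{b\ell}{p}/b^p$ templates.

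Each of $A_c$ and $B_c$ has at most $\Delta=\rho\binom{b\ell}{p}$ subsets of size $p$. Put every $p$-subset of $[P]$ in $\calS$ independently with probability $1/(4\Delta)$. By a union bound, a template is good with probability at least $\frac1{4\Delta}\big(1-\frac{2\Delta}{4\Delta}\big)=\frac1{8\Delta}$. Therefore some $\calS$, which does not depend on $W$, has
\[
N\ge\frac{\Omega}{8\rho\, b^p}>0.
\]

It remains to bound $\Omega$. Let $(g_1,g_2,g_3)=(a,b,r-a-b)$. The number of words with $x_1$ letters from $A$, $x_2$ from $B$ and $x_3$ others is
\[
P!\prod_{h=1}^3\frac{g_h^{x_h}}{x_h!}=\frac{P!}{\ell^P}\prod_{h=1}^3\frac{(g_h\ell)^{x_h}}{x_h!}.
\]
The $h$th factor on the right is largest at $x_h=g_h\ell$, and these three values sum to $P$. So $\Omega$ is the largest of at most $(P+1)^2$ numbers with sum $r^P$. The cost of applying $L$ or $L^\top$ is thus at most
\[
5Pr\cdot r^P\le5Pr(P+1)^2\,\Omega\le40rP(P+1)^2\cdot\rho\cdot b^pN.
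\]
This completes the proof of Theorem~\ref{thm:batch}, and with it that of Theorem~\ref{thm:main}.\qed

\section{Applications}

Neither application is needed for Theorem~\ref{thm:main}.

\subsection{Arbitrary Input Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The schoolbook algorithm suffices if $\tau\ge3$, and the definition of $\mu$ suffices if $M\le n^3$. Otherwise choose $k\ge1$ with $n^2<M/n^k\le n^3$, and let $m=\lceil M/n^k\rceil$. Then $n^2<m\le n^3$ and $M\le n^km\le2M$.

A $t\times n^2$ or $n^2\times t$ matrix splits into at most $2t/n^2$ square blocks of order $n^2$. Applying one block to $N=n^2$ vectors and adding in the result costs at most $T(n^2)+n^4$. So Lemma~\ref{lem:reduction} applies with
\[
\kappa=2\big(T(n^2)/n^4+1\big)\le2(\mu+1)\,n^{2(\tau-2)}\le2(\mu+1)\,m^{\tau-2}.
\]
It gives $T(M)\le29(\mu+1)\,t^km^\tau\le232(\mu+1)M^\tau$.

Now fix the field and $\eta>0$. Applying one suitable decomposition recursively gives $T(m)\le C_\eta m^{\omega+\eta}$ for all $m$. Since $\tau\ge\omega$, we get $\mu\le C_\eta n^{3\eta}$. As $\eta$ is arbitrary, $\mu\le n^{o(1)}$.
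\end{proof}

\subsection{Very Rectangular Exponents}

Theorem~\ref{thm:batch} remains true when $W$ is part of the input. Let $G$ be the $r\times r$ matrix whose columns are the diagonals of $I_r$ and of the $D_{ij}$. The diagonal of $D$ is $G^{\otimes P}$ applied to a vector of zeros and entries of $W$, so Lemma~\ref{lem:yates} computes it in $2Pr^{P+1}$ further operations.

Let $\omega(1,1,x)$ be the exponent of multiplying an $M\times M$ matrix by an $M\times M^x$ matrix. Take $a=b=2$ and $\ell=Kp$ for a fixed integer $K\ge1$, and let $p\to\infty$. The estimates $N\le2^{12Kp}$ and $\rho\le e^{p/K}$ from the proof of Theorem~\ref{thm:main} give, over every field,
\[
\omega(1,1,12K)\le12K+1+\frac{\log e}{K}.
\]
Lotti and Romani~\cite{LR83} showed that $\omega(1,1,x)-x-1$ tends to zero, and Uzna\'nski~\cite{Uzn26} bounded it by $1/(4x)$ in characteristic zero using the asymptotic spectrum of tensors. Our construction reaches the same order $1/x$ by elementary means, with a worse constant.

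\end{document}
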